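\documentclass[twoside]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\BB{{\mathbb B}}
\def\GG{{\mathbb G}}
\def\E{{\mathcal E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\supp{\mathsf{supp}}
\def\diam{\mathsf{diam}}

\title{A short proof of Mhaskar's dimension independent bounds\\ for shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Mhaskar on the uniform approximation of functions $x\mapsto\int G(x,y)d\tau(y)$ on a compact metric space by networks $x\mapsto\sum_k a_kG(x,y_k)$.
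We cut the support of $\tau$ into small cells, interpolate the kernel on each cell, and sample the remainder at one random point of each cell.
This yields the error estimate, the bound on each coefficient, and the density of the nodes.
The only tools are Cramer's rule and Hoeffding's inequality.

The hypotheses of the original theorem are open to interpretation in two places.
We read them as the original proof does, and show by an example that the theorem is false under the looser reading of either one.
\end{abstract}

\section{Introduction}\label{intsect}

A basic question about a neural network or a kernel machine is how many terms it needs to reach a given accuracy.
For the classical smoothness classes, the answer deteriorates quickly with the number of variables.
If the target function is itself an average of neurons, then sampling $N$ of them gives an error of about $N^{-1/2}$ in any dimension (e.g., \cite{barron}), but this rate takes no account of the smoothness of the neurons.

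Mhaskar \cite[Theorem~3.1]{mhaskar} proved a uniform estimate that contains both the factor $N^{-1/2}$ and a further gain from smoothness.
It holds on general compact metric spaces, and allows the kernel to be less smooth along a small exceptional set.
Its applications include ReLU networks, radial basis function networks, quadrature, and out-of-sample extension in manifold learning.
The purpose of the present paper is to give a short and self-contained proof of this theorem, in which the network is given by a formula.

In Section~\ref{techsect}, we describe the earlier arguments and the sources of ours.
The theorem is stated in Section~\ref{mainsect}.
Section~\ref{appsect} contains an application and the example concerning the hypotheses.
The proof is in Section~\ref{pfsect}, and does not depend on Section~\ref{appsect}.

\section{Technical introduction}\label{techsect}

Let $\XX$ be a compact metric space, $G\in C(\XX\times\XX)$, and $\tau$ be a finite signed measure on $\XX$. We wish to approximate
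\begin{equation}\label{fdef}
f(x)=\int_\XX G(x,y)d\tau(y),\qquad x\in\XX,
\end{equation}
by a \emph{$G$-network} $\sum_{k=1}^N a_kG(\circ,y_k)$.
The smoothness of $G(x,\circ)$ is expressed by local approximation from a finite dimensional space $\Pi_R$, which takes the place of the polynomials of degree $<R$.

The proof in \cite{mhaskar} develops an idea of Bourgain and Lindenstrauss \cite{bl}, and has three stages.
First, two rounds of merging produce a partition whose cells are not too small for either of two measures, and have controlled intersections \cite[Theorem~5.1]{mhaskar}.
Second, Tchakaloff's theorem, a separation argument, and a barycenter theorem in the weak-star topology are used to represent $\tau$ locally as an average of quadrature formulas exact on $\Pi_R$ \cite[Theorem~5.2]{mhaskar}.
This stage needs compact sets, so the cells are replaced by their closures, and the overlaps are handled by inclusion and exclusion.
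Third, Hoeffding's inequality is applied on a finite net in $\XX$.
Mhaskar and Mao \cite{mm} later sharpened the result, under modified hypotheses, to control the dependence of the constants on the dimensions.

We keep the third stage, and replace the first two by a classical device of Monte Carlo integration: integrate an interpolant exactly, and sample only the remainder.
This device goes back to Bakhvalov \cite{bakhvalov}, and the use of one sample in each cell to Haber \cite{haber}.
Chopin and Gerber \cite{cg} combine the two with Hoeffding's inequality for a single integral over a cube; for integrals with a parameter, see \cite{hs}.
In the theory of networks, stratified sampling was used by Makovoz \cite{makovoz}.
The closest argument to ours is that of Siegel and Xu \cite{sx}, who interpolate and then sample a dictionary in a Banach space of type $2$ that is smoothly parameterized by a manifold; see also He and Tian \cite{ht}.

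Those results do not contain Mhaskar's theorem. In particular, they obtain stable interpolation from polynomials in Euclidean coordinates, whereas here the space $\Pi_R$ is arbitrary and the cells have no particular shape.
However, stable nodes exist on \emph{every} set: it is enough to nearly maximize a determinant.
This is the familiar construction of Fekete points and Auerbach bases (cf.\ \cite[Section~1.2]{novak}).
Our contribution is the observation that these known devices make both auxiliary theorems of \cite{mhaskar} unnecessary. The savings are the following.
\begin{itemize}
\item Any partition into few Borel sets of small diameter will do. We add up the masses of the cells near the exceptional set instead of counting these cells, so no lower bound on a mass is needed.
\item The random objects are points of $\XX$. There is no existence theorem for quadrature formulas, and no measure on a space of measures.
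\item The cells need not be compact, and so remain disjoint throughout.
\end{itemize}

\section{The set-up and main theorem}\label{mainsect}

Sections~\ref{basicsect}--\ref{measuresect} recall the notions from \cite{mhaskar} in the form in which we use them. In Section~\ref{theoremsect}, we state the theorem and compare it with the original formulation.

\subsection{Basic set-up}\label{basicsect}

Let $\rho$ be the metric of $\XX$, $\BB(x,\delta)$ be the closed ball with center $x$ and radius $\delta$, and $\BB(A,\delta)=\bigcup_{x\in A}\BB(x,\delta)$.
The supremum norm on a set $A$ is written $\|\cdot\|_A$.

\medskip
\noindent\textbf{Constant convention:}
\textit{The letters $c,c_1,\dots$ stand for positive constants that may change from one occurrence to the next. They are determined by the parameters and constants in the hypotheses, and never depend on $n$ or $x$. We write $A\sim B$ if $A\le cB$ and $B\le cA$.}

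\begin{definition}\label{dimdef}
A family of subsets of $\XX$ is (at most) \textbf{$d$-dimensional} if, for $0<\delta\le1$, each member can be covered by at most $c\delta^{-d}$ balls of radius $\delta$, with one constant $c$ for the whole family. The same term is used for a single set.
\end{definition}

We assume that $\XX$ is $Q$-dimensional for some $Q>0$.
In \cite{mhaskar}, dimension is defined by the size of a maximal $\delta$-separated subset; the balls of radius $\delta$ about such a subset give the cover required above.
That paper also assumes a probability measure $\mu^*$ with $\mu^*(\BB(x,\delta))\sim\delta^Q$.
This implies our assumption, since the balls of radius $\delta/3$ about $\delta$-separated points are disjoint.

\subsection{Local smoothness and kernels}\label{kernelsect}

Let $\{\Pi_t\}_{t>0}$ be a non-decreasing family of finite dimensional subspaces of $C(\XX)$, and put
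$$
E_t(A;g)=\inf_{P\in\Pi_t}\|g-P\|_A .
$$

\begin{definition}\label{kerneldef}
Let $\YY\subseteq\XX$ be compact, $R\ge r>0$, $\alpha>0$, and $F:(0,1]\to[0,\infty)$ be non-increasing.
A kernel $G\in C(\XX\times\XX)$ is of \textbf{class $\mathcal{G}(\alpha,r,R,F)$ on $\YY$} if there are $\theta\in(0,1]$ and compact sets $\E_x\subseteq\XX$ such that the following hold for all $x,x'\in\XX$.
\begin{enumerate}
\item (\textbf{H\"older continuity})
\begin{equation}\label{holder}
\|G(x,\circ)-G(x',\circ)\|_\YY\le c\rho(x,x')^\alpha .
\end{equation}
\item (\textbf{Global smoothness}) If $A\subseteq\YY$, $0<h\le\theta$, and $\diam(A)\le h$, then
\begin{equation}\label{global}
E_r(A;G(x,\circ))\le ch^r .
\end{equation}
\item (\textbf{Smoothness in the large}) If $0<\delta\le1$, $A\subseteq\YY\setminus\BB(\E_x,\delta)$, $0<h\le\theta\delta$, and $\diam(A)\le h$, then
\begin{equation}\label{large}
E_R(A;G(x,\circ))\le F(\delta)h^R .
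\end{equation}
\end{enumerate}
\end{definition}

\subsection{Measures}\label{measuresect}

For a finite signed Borel measure $\tau$, let $|\tau|$ be its total variation measure and $\|\tau\|_{TV}=|\tau|(\XX)$. We leave aside the trivial case $\tau=0$.

\begin{definition}\label{measuredef}
Let $q>0$. The measure $\tau$ is \textbf{$q$-admissible} if $\supp(\tau)$ is $q$-dimensional and
\begin{equation}\label{taucond}
|\tau|(\BB(x,\delta))\le c\delta^q\|\tau\|_{TV},\qquad x\in\XX,\ \delta>0.
\end{equation}
\end{definition}

Suppose that $\tau$ is $q$-admissible and the family $\{\E_x\}_{x\in\XX}$ is $s$-dimensional. Then $\BB(\E_x,\delta)$ is covered by at most $c\delta^{-s}$ balls of radius $2\delta$, and hence
\begin{equation}\label{tube}
|\tau|(\BB(\E_x,\delta))\le c\delta^{q-s}\|\tau\|_{TV},\qquad x\in\XX,\ 0<\delta\le1.
\end{equation}
This weaker condition is the one adopted in \cite{mm}. It always holds with $s=q$.

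\subsection{Main theorem}\label{theoremsect}

\begin{theorem}[Mhaskar]\label{maintheo}
Let $\tau$ be $q$-admissible, $\YY=\supp(\tau)$, $0\le s\le q$, and $G$ be of class $\mathcal{G}(\alpha,r,R,F)$ on $\YY$.
Assume that $\{\E_x\}_{x\in\XX}$ is $s$-dimensional or, more generally, that \eqref{tube} holds.
For real $n\ge1$, let
\begin{equation}\label{epsdef}
\epsilon_n^*=\max\left(1/n,\ \inf\left\{u\in(0,1]: F(u)/u^{(q-s)/2}\le n^{R-r}\right\}\right),
\end{equation}
where the infimum of the empty set is taken to be $1$. Let $f$ be given by \eqref{fdef}.
Then for $n\ge c$ there are an integer $N\sim n^q$, distinct points $y_1,\dots,y_N\in\YY$, and real numbers $a_1,\dots,a_N$ such that
\begin{equation}\label{side}
\sup_{y\in\YY}\min_k\rho(y,y_k)\le 1/n,\qquad \max_k|a_k|\le (c/N)\|\tau\|_{TV},
\end{equation}
and
\begin{equation}\label{approxbd}
\left\|f-\sum_{k=1}^Na_kG(\circ,y_k)\right\|_\XX
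\le c\left(\frac{\log n-\log\epsilon_n^*}{n^{q+2r}(\epsilon_n^*)^{s-q}}\right)^{1/2}\|\tau\|_{TV}
\le c\left(\frac{\log N-\log\epsilon^*_{c_1N^{1/q}}}{N^{1+2r/q}(\epsilon^*_{c_1N^{1/q}})^{s-q}}\right)^{1/2}\|\tau\|_{TV}.
\end{equation}
\end{theorem}

\begin{rem}\label{readingrem}
{\rm (\textbf{Comparison with the original statement})
Every conclusion of \cite[Theorem~3.1]{mhaskar} is included above, and its assumption that $F(u)/u^{(q-s)/2}\to\infty$ as $u\downarrow0$ is not needed.
Two of its hypotheses require an interpretation.

\smallskip
\noindent(a) \emph{The exceptional sets.}
The dimension hypothesis in \cite{mhaskar} is placed on $\{\YY\cap\E_x\}$, and \cite[Remark~3.1]{mhaskar} says that the definition of the kernel class is to be applied to the restriction of $G$ to $\XX\times\YY$.
Read in this way, $\E_x\subseteq\YY$, as is required explicitly in \cite{mm}, and the hypothesis is ours.
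Under any reading, the proof in \cite[Section~5.3]{mhaskar} uses a cover of $\YY\cap\BB(\E_x,\delta)$ by $c\delta^{-s}$ balls of radius $2\delta$, and such covers give \eqref{tube}.

\smallskip
\noindent(b) \emph{The radii.}
In \cite{mhaskar}, smoothness on a set $K$ is measured by
\begin{equation}\label{oldnorm}
\|g\|_{K;r}=\sup\left\{h^{-t}E_t(\BB(y,h);g):\ 0<t\le r,\ y\in\BB(K,d(K)),\ 0<h\le d(K)\right\},
\end{equation}
with an unspecified radius $d(K)>0$.
The requirements are $\|G(x,\circ)\|_{\XX;r}\le c$ and $\|G(x,\circ)\|_{\Delta(\E_x,\delta);R}\le F(\delta)$, where $\Delta(\E_x,\delta)$ is the closure of $\XX\setminus\BB(\E_x,\delta)$.
A set of diameter at most $h$ lies in the ball of radius $h$ about any of its points. So these requirements give \eqref{global} and \eqref{large} whenever $d(\XX)\ge\theta$ and $d(\Delta(\E_x,\delta))\ge\theta\delta$.
Some such uniformity is implicit in \cite{mhaskar}, where the requirements are applied for all $x$ with $h\sim1/n$ and $\delta=\epsilon_n^*$.
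Our proof needs no more than this: it uses only $h=\theta/n$ and $\delta=2\epsilon_n^*$.

\smallskip
Section~\ref{countersect} shows that the theorem becomes false if the sets $\E_x$ are unrestricted outside $\YY$, and also if the radii may be arbitrarily small.}
\end{rem}

\section{Examples and applications}\label{appsect}

In this section, $\Pi_t$ consists of the restrictions to $\XX$ of the polynomials of degree $<t$.

\subsection{Approximation by ReLU networks}

Let $\XX=\mathbb{S}^Q$ with the geodesic distance, $G(\x,\y)=|\x\cdot\y|$, and $\tau$ be $Q$-admissible.
We take $\alpha=r=\theta=1$, $R=2$, and $\E_\x=\{\y:\x\cdot\y=0\}$, so that $s=Q-1$.
A set $A$ as in \eqref{large} lies on one side of $\E_\x$, where $G(\x,\circ)$ is linear.
Thus we may take $F\equiv1$, which gives $\epsilon_n^*=1/n$. The bound in \eqref{approxbd} becomes
$c\sqrt{\log N}\,N^{-1/2-3/(2Q)}\|\tau\|_{TV}$, as in \cite[Corollary~4.1]{mhaskar}.
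For this particular kernel, methods of discrepancy theory remove the logarithm; see \cite{siegel}.

\subsection{The hypotheses cannot be read more loosely}\label{countersect}

Let $\XX=[-1,1]^2$, and $\tau$ be the normalized length on $\YY=[-1,1]\times\{0\}$, so that $q=1$. For $\x=(x_1,x_2)$ and $\y=(y_1,y_2)$, let
$$
G(\x,\y)=1+|x_1|\cos(\pi y_1/x_1),\qquad\mbox{with } G(\x,\y)=1\mbox{ if }x_1=0.
$$
We claim that every $G$-network with $N$ terms, with any coefficients and any nodes in $\XX$, satisfies
\begin{equation}\label{lower}
e:=\left\|f-\sum_{l=1}^Na_lG(\circ,\y_l)\right\|_\XX\ge\frac{1}{17}N^{-3/2}.
\end{equation}
We use the standard comparison of trace and rank (cf.\ \cite{welch}).
Let $t_l$ be the first coordinate of $\y_l$, and $b_k=\sum_la_l\cos(\pi kt_l)$.
We have $f(\x)=1$ when $x_1=0$ and when $x_1=1/k$, $k=1,2,\dots$. Hence $|1-b_0|\le e$, and $|b_k|\le2ke$ for $k\ge1$.
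By the addition formula for the cosine, the symmetric matrix $B=(b_{|i-j|})_{i,j=1}^{4N}$ has rank at most $2N$.
The Schwarz inequality for its non-zero eigenvalues gives
$$
(4Nb_0)^2=(\mathrm{trace}\,B)^2\le2N\sum_{i,j}B_{i,j}^2\le2N\left(4Nb_0^2+(4N)^2(8Ne)^2\right).
$$
Therefore $1-e\le|b_0|\le16N^{3/2}e$, which proves \eqref{lower}.

Next, we check the conditions of \cite{mhaskar}. If $a=|x_1|>a'=|x_1'|$, then
$$
|G(\x,\y)-G(\x',\y)|\le(a-a')+\min\left(2a,\pi(a-a')/a\right)\le(1+\sqrt{2\pi})\sqrt{a-a'},
$$
so we may take $\alpha=1/2$. If $x_1=0$, then $G(\x,\circ)$ is constant, and we put $\E_\x=\{(0,0)\}$. If $x_1\ne0$, Taylor's formula gives
\begin{equation}\label{taylor}
E_t(\BB(\y,h);G(\x,\circ))\le\pi h\quad(t>0),\qquad
E_t(\BB(\y,h);G(\x,\circ))\le\pi^2h^2/|x_1|\quad(t>1).
\end{equation}
In particular, $\|G(\x,\circ)\|_{\XX;1}\le\pi$ with $d(\XX)=1$, and we take $r=1$. We choose the remaining data for $x_1\ne0$ in two ways.

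\smallskip
\noindent(a) Let $\E_\x=\{\y\in\XX:|y_2|\ge|x_1|\}$, and let all radii in \eqref{oldnorm} equal $1$.
These sets miss $\YY$, so the family $\{\YY\cap\E_\x\}$ is $0$-dimensional.
Since $\Delta(\E_\x,\delta)$ is empty unless $\delta<|x_1|$, \eqref{taylor} allows $R=2$ and $F(\delta)=\pi^2/\delta$.
With $s=0$ we get $\epsilon_n^*\sim n^{-2/3}$, and \eqref{approxbd} would give $e\le c\sqrt{\log N}\,N^{-11/6}$, contrary to \eqref{lower}.

\smallskip
\noindent(b) Let $\E_\x=\{(x_1,0)\}\subseteq\YY$, but $d(\Delta(\E_\x,\delta))=x_1^2$.
Then \eqref{taylor} allows $R=3/2$ and $F\equiv\pi^2$.
With $s=0$ we get $\epsilon_n^*\sim1/n$, and \eqref{approxbd} would give $e\le c\sqrt{\log N}\,N^{-2}$, again contrary to \eqref{lower}.

\smallskip
Theorem~\ref{maintheo} does apply to this kernel with $s=q=1$. It gives $e\le c\sqrt{\log N}\,N^{-3/2}$, which is sharp apart from the logarithm.

\section{Proofs}\label{pfsect}

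We choose the cells in Section~\ref{partsect} and the interpolation nodes in Section~\ref{toolsect}. The network is written down and estimated in Section~\ref{finalsect}.
By homogeneity, we may assume that $\|\tau\|_{TV}=1$. We fix $n\ge2$, and write
$$
D=\dim\Pi_R,\qquad \epsilon=\epsilon_n^*,\qquad v=n^{-r-q/2}\epsilon^{(q-s)/2}.
$$
Since $1/n\le\epsilon\le1$, we have $n^{-r-q}\le v\le1$. Our goal is an error of at most $cv\sqrt{\log n}$.

\subsection{Partition of the support}\label{partsect}

Cover $\YY$ by at most $cn^q$ balls of radius $\theta/(2n)$, and assign each point of $\YY$ to the first ball that contains it.
This partitions $\YY$ into non-empty Borel sets $A_1,\dots,A_M$ of diameter at most $\theta/n$, with $M\le cn^q$. Put
$$
m_j=|\tau|(A_j),\qquad e_j(x)=E_R(A_j;G(x,\circ)).
$$
Then $\sum_jm_j=1$, and $m_j\le cn^{-q}$ by \eqref{taucond}.

\begin{lemma}\label{sumlemma}
For every $x\in\XX$, we have $\sum_jm_je_j(x)^2\le cn^{-2r}\epsilon^{q-s}$, and hence $\sum_jm_j^2e_j(x)^2\le cv^2$.
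\end{lemma}

\begin{proof}
Since $\Pi_r\subseteq\Pi_R$, \eqref{global} gives $e_j(x)\le cn^{-r}$ for all $j$. This suffices if $\epsilon>1/3$, so let $\epsilon\le1/3$.
The cells that meet $\BB(\E_x,2\epsilon)$ lie in $\BB(\E_x,3\epsilon)$.
By \eqref{tube}, their total mass is at most $c\epsilon^{q-s}$, so they contribute at most $cn^{-2r}\epsilon^{q-s}$.
By \eqref{epsdef}, there is $u\le2\epsilon$ with $F(u)\le n^{R-r}u^{(q-s)/2}$. For each of the remaining cells, \eqref{large} therefore gives
$$
e_j(x)\le F(2\epsilon)n^{-R}\le F(u)n^{-R}\le n^{-r}(2\epsilon)^{(q-s)/2},
$$
and the total mass of these cells is at most $1$.
\end{proof}

\subsection{Interpolation and concentration}\label{toolsect}

Both lemmas in this section are classical. We include their proofs.

\begin{lemma}\label{interlemma}
Let $V$ be a linear space of bounded real functions on a set $A$, with $\dim V=d<\infty$. There are distinct points $\xi_1,\dots,\xi_d\in A$ and functions $\ell_1,\dots,\ell_d\in V$ such that $\|\ell_i\|_A\le2$ for all $i$, and $P=\sum_iP(\xi_i)\ell_i$ for all $P\in V$.
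\end{lemma}

\begin{proof}
We may assume that $d\ge1$. Let $\Psi:A\to\RR^d$ have a basis of $V$ as its components.
The set $\Psi(A)$ is bounded and spans $\RR^d$, so $|\det(\Psi(\xi_1),\dots,\Psi(\xi_d))|$ has a finite, positive supremum over $A^d$.
Choose points at which it is at least half of this supremum, and define the $\ell_i$ by $\Psi(y)=\sum_i\ell_i(y)\Psi(\xi_i)$.
This is the required identity for the basis, and so it holds on $V$.
By Cramer's rule, $\ell_i(y)$ is the determinant with $y$ in place of $\xi_i$, divided by the chosen determinant. Hence $\ell_i\in V$ and $|\ell_i(y)|\le2$.
\end{proof}

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{hoefflemma}
Let $X_1,\dots,X_M$ be independent random variables with mean zero and $|X_j|\le\beta_j$. If $\beta,t>0$ and $\sum_j\beta_j^2\le\beta^2$, then
$\mathsf{Prob}\left(|\sum_jX_j|\ge t\beta\right)\le2\exp(-t^2/2)$.
\end{lemma}

\begin{proof}
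By convexity, $\mathbb{E}\exp(\lambda X_j)\le\cosh(\lambda\beta_j)\le\exp(\lambda^2\beta_j^2/2)$. Multiply these inequalities, and apply Markov's inequality with $\lambda=\pm t/\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{maintheo}}\label{finalsect}

\noindent\textbf{The network.}
Apply Lemma~\ref{interlemma} to the restriction of $\Pi_R$ to $A_j$. This gives at most $D$ points $\xi_{j,i}\in A_j$, with corresponding functions $\ell_{j,i}$.
Define the interpolation remainder on $\XX\times\YY$ by
\begin{equation}\label{wdef}
W(x,y)=G(x,y)-\sum_i\ell_{j,i}(y)G(x,\xi_{j,i}),\qquad y\in A_j.
\end{equation}
Subtracting an element of $\Pi_R$ from $G(x,\circ)$ does not change the right hand side. From this fact and from \eqref{holder}, respectively, we obtain
\begin{equation}\label{wbd}
|W(x,y)|\le(2D+1)e_j(x),\qquad |W(x,y)-W(x',y)|\le c\rho(x,x')^\alpha,\qquad y\in A_j.
\end{equation}
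Write $d\tau=\sigma\,d|\tau|$, where $\sigma$ is a Borel function with values $\pm1$.
Choose independent random points $Y_j\in A_j$, the law of $Y_j$ being the restriction of $|\tau|/m_j$ to $A_j$. (If $m_j=0$, let $Y_j$ be any fixed point of $A_j$.) Our network is
\begin{equation}\label{network}
\GG(x)=\sum_{j,i}\left(\int_{A_j}\ell_{j,i}\,d\tau\right)G(x,\xi_{j,i})+\sum_jm_j\sigma(Y_j)W(x,Y_j).
\end{equation}

By \eqref{wdef}, $\GG$ is a $G$-network whose nodes in $A_j$ are $Y_j$ and the $\xi_{j,i}$.
The coefficient of $Y_j$ has modulus $m_j$, and that of $\xi_{j,i}$ has modulus at most $4m_j$. If $Y_j$ is one of the $\xi_{j,i}$, we combine the two terms.
Thus every coefficient has modulus at most $5\max_jm_j\le cn^{-q}$.
Every cell contains a node, so each point of $\YY$ is within $1/n$ of a node.
There are at most $(D+1)M\le cn^q$ nodes. The set $\YY$ is infinite by \eqref{taucond}, so we may add nodes with coefficient $0$ to make their number $N\sim n^q$.
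This proves \eqref{side} for every choice of the $Y_j$.

\medskip
\noindent\textbf{The error.}
Integrating \eqref{wdef} with respect to $\tau$, and comparing with \eqref{network}, we find that
$$
\GG(x)-f(x)=\sum_jX_j(x),\qquad X_j(x)=m_j\sigma(Y_j)W(x,Y_j)-\int_{A_j}W(x,y)d\tau(y).
$$
For each $x$, the $X_j(x)$ are independent with mean zero, and $|X_j(x)|\le2(2D+1)m_je_j(x)$ by \eqref{wbd}.
Lemmas~\ref{sumlemma} and~\ref{hoefflemma} give
\begin{equation}\label{tail}
\mathsf{Prob}\left(|\GG(x)-f(x)|\ge c_2vt\right)\le2\exp(-t^2/2),\qquad x\in\XX,\ t>0.
\end{equation}
Cover $\XX$ by $L\le cv^{-Q/\alpha}$ balls of radius $v^{1/\alpha}$, and take $t=\sqrt{2\log(4L)}$. Since $v\ge n^{-r-q}$, we have $t\le c\sqrt{\log n}$.
By \eqref{tail}, with probability at least $1/2$ we have $|\GG-f|\le c_2vt$ at all $L$ centers.
By the second estimate in \eqref{wbd}, $|X_j(x)-X_j(x')|\le cm_j\rho(x,x')^\alpha$, so $\GG-f$ varies by at most $cv$ on each ball.
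Hence, with probability at least $1/2$,
$$
\|f-\GG\|_\XX\le cv\sqrt{\log n}.
$$
Since $\log n\le\log n-\log\epsilon\le2\log n$, this is the first inequality in \eqref{approxbd}.

For the second inequality, choose $c_1$ so that $c_1N^{1/q}\le n$. For $n\ge c$ we have $c_1N^{1/q}\ge1$ and $\log n\le c\log N$. Since $\epsilon_n^*$ is non-increasing in $n$, we also have $\epsilon_n^*\le\epsilon^*_{c_1N^{1/q}}\le1$, and the inequality follows from $N\sim n^q$.
\qed

\begin{rem}
{\rm
If \eqref{tube} is assumed and $\YY$ is $q$-dimensional, the error estimate does not need \eqref{taucond}.
Take $k_j=\lceil n^qm_j\rceil$ independent samples in $A_j$, each with weight $m_j/k_j\le n^{-q}$.
There are at most $M+n^q$ samples in all, and the sum of squares in Lemma~\ref{hoefflemma} is at most $cn^{-q}\sum_jm_je_j(x)^2\le cv^2$, by the first estimate of Lemma~\ref{sumlemma}.
The same argument gives the error $cv\sqrt{\log n}$ with at most $cn^q$ nodes and $\sum_k|a_k|\le(4D+1)\|\tau\|_{TV}$.
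When $F$ is a power, this is the order of approximation in \cite[Theorem~4.1]{mm}.
That later theorem also gives explicit constants and the bound $\sum_k|a_k|\le\|\tau\|_{TV}$, which we do not claim.}
\end{rem}

\section{Conclusions}

We have proved Mhaskar's theorem, together with its bounds on the coefficients and on the density of the nodes, by estimating the single random network \eqref{network}.
Apart from one random point in each cell, the nodes depend only on $n$, $\theta$, $\Pi_R$, and the support of $\tau$.
The exceptional sets enter the argument only through the mass of their neighborhoods. The example in Section~\ref{countersect} shows that the dimension of their intersections with the support is not a substitute for this information.

\end{document}
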